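# The Price of Recursion in Identifying a Monotone Wiener System

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines, up to logarithmic factors, how accurately an algorithm with S bits of state can identify the linear part of a monotone Wiener system from n samples. The linear part is an FIR filter of fixed order d ≥ 2, the unknown nonlinearity has slopes in [1/2, 3/2], the input is white Gaussian, and the output noise is white Gaussian of known level σ ∈ [0,1]. For (ln n)² ≤ S ≤ n the minimax error is 1/(nS) + √(σ/(nS)) + σ/√n. The main contribution is the lower bound, which holds for arbitrary update rules. On noiseless data, batch identification attains error n⁻², while the best recursion with polylogarithmic memory attains n⁻¹, whether or not it uses second order information.**

## I. Introduction

A monotone Wiener system is a linear filter followed by an unknown increasing function. Pelckmans and Dai [1] gave two versions of a recursive algorithm, the RANKTRON, for learning such a system. The basic version compares each sample with earlier ones, and so keeps the past. The second version keeps only a filter estimate and m knots. They observed that the basic version does better on short records, and concluded from a comparison with batch methods that second order information should bring a large improvement. We ask how much of the gap to batch identification *any* recursion can close.

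In regular parametric models there is asymptotically no gap [2], and logarithmically many bits suffice for a scalar Gaussian mean [3]. Here the answer is different, although the target is again a vector of fixed length. Two samples with almost equal outputs give an almost exact linear equation for the filter. A batch method can inspect about n² pairs, and a method storing S samples about nS. We prove that, in the Gaussian setting below, no use of the memory improves on stored samples by more than logarithmic factors.

Estimation with limited memory is surveyed in [4]. The lower bounds for regression in [5], [6] rely on a growing number of parameters, and the one in [7] concerns estimating a whole function. They give no polynomial gap for a filter with two taps. Closest in technique are the bounds for detecting collisions in a stream of discrete symbols [8], [9], [10]. Lemma 2 adapts the information argument of [8], and our dyadic splitting of time is inspired by [9]. The additional difficulty is that near-collisions occur at every scale. The coarse ones are detectable, and the algorithm does learn much about the nonlinearity. Proposition 1 bounds what this knowledge is worth. To our knowledge, the resulting dependence on memory is new.

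Section II states and proves the result. Section III applies it to recursive schemes, and Section IV concludes.

## II. Recursive Identification with Finite Memory

### A. Systems and Algorithms

**Definition 1 (Systems)** *Fix d ≥ 2. Let $u_t,e_t$ (t ≥ 1) be independent standard Gaussians, let $u_t=0$ for t ≤ 0, and put $\mathbf u_t=(u_t,\dots,u_{t-d+1})^T$. A system $(\mathbf h,f)$ has output*
$$y_t=f(\mathbf h^T\mathbf u_t)+\sigma e_t .$$
*It is admissible if $\|\mathbf h\|_2=1$, $|f(0)|\le1$, and all difference quotients of f lie in [1/2, 3/2].*

**Definition 2 (S-bit Recursion)** *An S-bit recursion starts from a fixed state, updates*
$$M_t=\mathcal A_t(M_{t-1},u_t,y_t)\in\{0,1\}^S,$$
*and returns an estimate $\hat{\mathbf h}(M_n)$. All maps are arbitrary measurable functions. They may depend on n, σ and a random seed independent of the data. The case S = ∞ denotes batch estimation.*

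Only storage between samples is charged. It must be counted in bits, since one exact real number could encode the entire record.

Let $R(n,S,\sigma)$ be the infimum of the radii ρ for which some S-bit recursion achieves $\|\hat{\mathbf h}-\mathbf h\|_2\le\rho$ with probability at least 2/3 on every admissible system. Write
$$\lambda=\ln n,\qquad k=\min(S,n),\qquad \Delta=\frac1{nk}+\sqrt{\frac{\sigma}{nk}}+\frac{\sigma}{\sqrt n}.$$

**Theorem 1 (Memory and Accuracy)** *For $n\ge n_0(d)$, all $\lambda^2\le S\le\infty$ and all σ ∈ [0,1],*
$$\lambda^{-7}\Delta\le R(n,S,\sigma)\le\lambda^{7}\Delta .$$

The powers of λ are not optimized. Subsections B–D prove the lower bound, and Subsection E the upper bound. Constants c, C > 0 depend at most on d. Terms o(1) are uniform in S, σ and the algorithm.

### B. A Random Nonlinearity

Set
$$\kappa=\lambda^{-2},\qquad \ell=\frac1{\lambda nk},\qquad \tau^2=\sigma^2+\kappa^2\ell^2,$$
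and choose the integer J ≥ 0 with $2^{-J}\le\tau<2^{1-J}$. Then J = O(λ). Let φ be the continuous trapezoid which equals 1 on [0,1], vanishes outside (−1,2), and is linear in between. Let $\psi(x)=\cos(\pi x/2)$ for |x| ≤ 1 and ψ = 0 elsewhere. With independent standard Gaussians $a_{j,i},\beta_i$, define
$$F(z)=z+\kappa\sum_{j=0}^J\sum_{i\in\mathbb Z}2^{-j}a_{j,i}\,\phi(2^jz-i),\qquad \zeta(z)=\sum_{i\in\mathbb Z}\beta_i\,\psi(z/\ell-i).$$
Each ζ(z) is standard Gaussian, and values at points at least 2ℓ apart are independent. At non-dyadic z,
$$F'(z)\sim\mathcal N\big(1,\,2\kappa^2(J+1)\big).\tag{1}$$

For 0 ≤ θ ≤ 1/2, the hard experiment is
$$\mathsf E_\theta:\qquad y_t=F(z_t)+\kappa\ell\,\zeta(z_t)+\sigma e_t,\qquad z_t=u_t+\theta u_{t-1}.$$

Polynomially many bumps meet [−n,n]. With probability 1 − o(1), their coefficients are all at most $C\sqrt\lambda$ in modulus and all $z_t$ lie in [−n,n]. Then $F+\kappa\ell\zeta$ has slopes $1+O(\lambda^{-1/2})$ on that interval and value o(1) at zero. Extend it with slope one, and rescale its argument by $\sqrt{1+\theta^2}$. This shows that $\mathsf E_\theta$ is within o(1), in total variation, of a mixture of admissible systems with filter
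$$\mathbf h_\theta=(1,\theta,0,\dots,0)^T/\sqrt{1+\theta^2}.$$

The component ζ will imitate fresh noise, and F will make that noise hard to observe. To express the second property, call $X=(z,\xi)$ a *sample* if z and ξ are independent standard Gaussians, independent of F. Its *location* is z, its *output* is F(z) + τξ, and its *slope* is F′(z). Define
$$A_j=\frac{2^j}{\kappa}a_{j,\lfloor2^jz\rfloor}\ \ (0\le j\le J),\qquad A_{J+1}=\frac{\xi}{\tau},\qquad D_j=A_{j+1}-A_j .$$
Then
$$\xi/\tau=A_0+\sum_{j=0}^JD_j .\tag{2}$$
Given z, the variable $D_j$ is a centered Gaussian whose variance $\nu_j^2\le5\cdot4^j/\kappa^2$ does not depend on z. A member of a family of samples is *j-isolated* if all other locations are more than $2^{1-j}$ away from its own.

**Lemma 1 (Isolated Samples)** *Take a finite family of independent samples sharing F, and condition on their locations. The variables $D_j$ of the j-isolated members are independent $\mathcal N(0,\nu_j^2)$. They are jointly independent of all outputs and slopes in the family.*

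*Proof:* The locations are almost surely non-dyadic, and all variables are jointly Gaussian given the locations. For a sample at z and j ≤ J,
$$\operatorname{Cov}(A_j,F(x))=\phi(2^jx-\lfloor2^jz\rfloor).$$
This equals 1 for x near z and 0 for $|x-z|>2^{1-j}$. Hence, for a j-isolated sample, both $A_j$ and $A_{j+1}$ have covariance 1 with its own output, and covariance 0 with every other output and every slope. This includes $A_{J+1}$. Their difference is therefore uncorrelated with all outputs and slopes. Finally, the variables $D_j$ of distinct isolated samples involve disjoint sets of independent Gaussians. ∎

Now consider the experiment with fresh noise,
$$\mathsf P_\theta:\qquad y_t=F(u_t+\theta u_{t-1})+\tau\xi_t .$$

**Lemma 2 (Imitating Noise)** *For a deterministic S-bit recursion, the laws of $M_n$ under $\mathsf E_\theta$ and $\mathsf P_\theta$ are within o(1) in total variation.*

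*Proof:* The experiment $\mathsf P_\theta$ is obtained by replacing each $\zeta(z_t)$ by a fresh Gaussian. Given earlier inputs, $z_t$ has density at most 1/2.

If S ≥ n, two of the $z_t$ lie within 2ℓ with probability at most $n^2\ell=1/\lambda$. Outside this event the two experiments have the same law.

If S < n, let $K_t$ be the relative entropy of the law of $(F,u_{\le t},M_t)$ under $\mathsf E_\theta$ with respect to its law under $\mathsf P_\theta$. The input $u_t$ is independent of F, ζ and the past. So the chain rule and data processing give
$$K_t-K_{t-1}\le\frac12\int_{\mathbb R}I\big(\zeta(z);M_{t-1}\mid F,u_{<t}\big)\,dz .$$
For fixed z, the variables $\zeta(z+2\ell i)$, $i\in\mathbb Z$, are independent given $(F,u_{<t})$. Their mutual informations with $M_{t-1}$ therefore sum to at most S ln 2. Integrating over z ∈ [0,2ℓ] gives $K_n\le n\ell S=1/\lambda$, and Pinsker's inequality applies. ∎

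### C. What a Finite State Retains of the Score

The sum below is, up to scaling and small errors, the derivative of the log-likelihood in θ. Its own size is of order $\sqrt n/\tau$. The proposition says that a small state is only weakly correlated with it.

**Proposition 1 (Score Bound)** *Let $(z_t,\xi_t)$, t = 1,…,n, be independent samples with outputs $y_t$. Let Φ ∈ [−1,1] be a function of the final state of a deterministic s-bit recursion which reads $(z_t,y_t)$, where 1 ≤ s ≤ ∞. For every odd measurable $v:\mathbb R\to[-1,1]$,*
$$\Big|\,\mathbb E\,\Phi\sum_{t=2}^nv(z_{t-1})F'(z_t)\frac{\xi_t}{\tau}\Big|\le C\lambda^3\sqrt{\frac{n\min(s,n)}{\tau}} .$$

By Lemma 1, $D_j$ becomes visible only when a sample has a close neighbor. The proof classifies the samples by how far away in time that neighbor is.

*Proof:* **Step 1: symmetrization.** Replace F′ by $\bar F'=F'\,1\{|F'|\le2\}$. By (1), this costs at most $Cn\tau^{-1}e^{-c\lambda^3}=o(1)$. Treat even and odd t separately, so that the pairs (t−1,t) are disjoint.

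Generate each pair from a *frame*, consisting of three independent samples $X_i^+,X_i^-,X_i$ and an independent fair sign $b_i$. The recursion reads the location and output of $X_i^{b_i}$, and then those of $X_i$. We call $X_i=(z_i,\xi_i)$ the *main* sample.

The unread location is independent of F and of all samples read, and v has mean zero. Subtracting v at the unread location therefore leaves the expectation unchanged, and turns it into
$$\mathbb E\,\Phi\sum_ib_iw_i\,\xi_i/\tau,\qquad w_i=\big(v(z_i^+)-v(z_i^-)\big)\bar F'(z_i),\qquad |w_i|\le4 .$$
Give any unpaired first or last sample its own frame. Append ignored frames until there are $2^H\le2n$ in total. All these extra frames have $w_i=0$.

Insert (2). By independence of the signs, the term with $A_0$ has $L^2$ norm at most $C\sqrt n/\kappa$. Fix j, and write $r=2^{1-j}$, $\nu=\nu_j$ and $D^i=D_j(X_i)$. A location falls within r of a given point with probability at most r. We will prove
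$$\Big|\mathbb E\,\Phi\sum_ib_iw_iD^i\Big|\le C\lambda\sqrt{\nu^2r\,n\min(s,n)} .\tag{3}$$
Since $\nu^2r\le10\cdot2^j/\kappa^2$ and $2^J\le2/\tau$, summing (3) over j proves the proposition.

**Step 2: splitting time.** For 0 ≤ q ≤ H, divide the frames into consecutive blocks of length $2^q$. Let $I_i^q$ indicate that $X_i$ is j-isolated among the $3\cdot2^q$ samples of its block. Then
$$1=(1-I_i^0)+\sum_{q<H}(I_i^q-I_i^{q+1})+I_i^H .$$
The terms with $I_i^H$ contribute zero. Indeed, the locations, outputs, slopes and signs determine Φ and $w_i$, and Lemma 1 applies. Moreover, by independence of the signs,
$$\mathbb E\Big(\sum_ib_iw_iD^i(1-I_i^q)\Big)^2\le C\nu^2r\,n\,2^q .\tag{4}$$
If s ≥ n, (4) with q = H proves (3). Otherwise we use (4) with q = 0, and it remains to bound each of the H = O(λ) middle terms by $C\sqrt{\nu^2rns}$.

Fix q < H and put $N=2^q$. Each block B of length N has a *sibling*, with which it forms a block of length 2N. Let $c_i$ indicate that some location of the sibling is within r of $z_i$. The middle term is
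$$\mathbb E\,\Phi\sum_B b_B^Tg_B,\qquad b_B=(b_i)_{i\in B},\qquad g_B=(w_ic_iI_i^qD^i)_{i\in B}.$$

**Step 3: the state at the end of a block.** Suppose B is entered in state ω. Fix its locations and outputs, so that the exit state $M_{\rm out}$ is a function of $b_B$. Averaging over $b_B$ only, define
$$\mu_B=\mathbb E[b_B\mid M_{\rm out}],\qquad \Gamma_B(\omega)=\mathbb E\,\mu_B\mu_B^T .$$
The matrix $\Gamma_B(\omega)$ depends only on ω and on the locations and outputs of B. It satisfies
$$0\preceq\Gamma_B(\omega)\preceq I,\qquad \operatorname{tr}\Gamma_B(\omega)\le2s .\tag{5}$$
The first bound is Jensen's inequality. The second is a standard quantization bound (compare [11]): Pinsker's inequality and independence of the signs give $\frac12\operatorname{tr}\Gamma_B\le\sum_iI(b_i;M_{\rm out})\le s\ln2$.

Condition on F and all samples, which fixes every $g_B$. Prescribing the states at all block boundaries imposes a separate constraint on each $b_B$. Thus the conditional mean of $b_B$ given these states is $\mu_B$. The states also determine Φ, so we may replace $b_B$ by $\mu_B$.

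Given the earlier signs, $\mu_B$ has mean zero. The variables $\mu_B^Tg_B$ are therefore martingale differences, and
$$\Big(\mathbb E\,\Phi\sum_Bb_B^Tg_B\Big)^2\le\sum_B\mathbb E\,g_B^T\Gamma_B(M_B)g_B ,$$
where $M_B$ is the actual entering state. There are at most 2n/N blocks, so it suffices to prove
$$\mathbb E\,g_B^T\Gamma_B(M_B)g_B\le C\nu^2rNs .\tag{6}$$

**Step 4: the state at the start of a block.** The state $M_B$ is correlated with F and possibly with the sibling. We handle this by making the same state serve many copies of B.

Put $K=\lceil1/(6Nr)\rceil$. Let $B_1=B$, and let $B_2,\dots,B_K$ consist of fresh samples sharing the same F. In every copy define $w_i$, $c_i$, $D^i$ and $\Gamma_{B_a}(\omega)$ by the same rules as in B, using the same sibling. Let π(z) be the probability that 3N(K−1) fresh locations are all more than r away from z. Then
$$\pi(z)\ge1-3N(K-1)r\ge1/2 .$$
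Let $\hat I_i$ indicate that $X_i$ is j-isolated in the union of the K copies, and put
$$\hat g_a=\big(w_ic_i\hat I_iD^i/\pi(z_i)\big)_{i\in B_a},\qquad Z(\omega)=\sum_{a=1}^K\hat g_a^T\Gamma_{B_a}(\omega)\hat g_a .$$

Averaging $\hat g_1$ over the fresh copies gives $g_B$. Also, given F, $M_B$ and the sibling, the K copies are exchangeable. Jensen's inequality and exchangeability yield
$$\mathbb E\,g_B^T\Gamma_B(M_B)g_B\le\frac1K\,\mathbb E\,Z(M_B)\le\frac1K\,\mathbb E\max_{\omega}Z(\omega).\tag{7}$$

Fix ω. Condition on the locations, outputs and slopes of the copies, and on the locations of the sibling. By Lemma 1 and $|w_i/\pi(z_i)|\le8$, we have $Z(\omega)=64\nu^2\chi^TG\chi$. Here χ is a standard Gaussian vector, $0\preceq G\preceq I$, and
$$\operatorname{tr}G\le\sum_i\hat I_ic_i\Gamma_{ii}.$$
The sum runs over the main samples of all copies, and $\Gamma_{ii}$ is the corresponding diagonal entry of $\Gamma_{B_a}(\omega)$. Averaging over χ gives
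$$\mathbb E_\chi\,e^{Z(\omega)/(256\nu^2)}=\det(I-G/2)^{-1/2}\le e^{\operatorname{tr}G/2}.$$

Next average over the 3N locations of the sibling. They are independent of each other and of the data of the copies. Define
$$\Lambda(x)=\sum_i\hat I_i\Gamma_{ii}\,1\{|x-z_i|\le r\}.$$
Then tr G is at most the sum of Λ over these locations. Isolated locations are more than r apart, so 0 ≤ Λ ≤ 2 and hence $e^{\Lambda/2}\le1+\Lambda$. By (5), the mean of Λ at a random location is at most 2Ksr. Consequently
$$\mathbb E\,e^{Z(\omega)/(256\nu^2)}\le(1+2Ksr)^{3N}\le e^{6NKsr}.$$
Summing over the $2^s$ states and applying Jensen's inequality gives
$$\mathbb E\max_\omega Z(\omega)\le256\nu^2(s+6NKsr).$$
Since 1/K ≤ 6Nr, (7) implies (6). ∎

### D. The Lower Bound

*Proof of the lower bound in Theorem 1:* Put
$$\varepsilon=\lambda^{-5}\sqrt{\tau/(nk)} .$$
Since $\tau\ge\max\{\sigma,\lambda^{-3}/(nk)\}$, we have ε ≤ τ and
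$$\varepsilon\ge\lambda^{-13/2}\max\Big\{\frac1{nk},\sqrt{\frac\sigma{nk}}\Big\}.\tag{8}$$
We show that the laws of $M_n$ under $\mathsf E_0$ and $\mathsf E_\varepsilon$ are within o(1), for every value of the seed. By Lemma 2 it suffices to compare $\mathsf P_0$ and $\mathsf P_\varepsilon$.

The internal signal of $\mathsf P_\varepsilon$ is not white, so we use an intermediate experiment. Let [x] denote x clipped to [−λ,λ] and rounded toward zero to a multiple of 1/n. For 0 ≤ θ ≤ ε, take independent samples $(z_t,\xi_t)$ and define
$$\mathsf Q_\theta:\qquad u_t=z_t-\theta[u_{t-1}],\qquad y_t=F(z_t)+\tau\xi_t .$$
Then $\mathsf Q_0=\mathsf P_0$. By (1), $\mathbb E(F(x)-F(x'))^2\le2(x-x')^2$. Under $\mathsf P_\varepsilon$ we also have $\mathbb E(u_t-[u_t])^2\le C/n^2$. Conditioning on F and using the chain rule gives
$$\mathrm{KL}(\mathsf P_\varepsilon\|\mathsf Q_\varepsilon)\le\frac{n\varepsilon^2\lambda^2}2+\frac{C\varepsilon^2}{n\tau^2}=o(1).$$

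Let γ be the standard Gaussian density. Given F, the data under $\mathsf Q_\theta$ have density
$$\prod_t\gamma(z_t)\,\tau^{-1}\gamma\big((y_t-F(z_t))/\tau\big),\qquad z_t=u_t+\theta[u_{t-1}].$$
This is absolutely continuous in θ, with integrable derivative. For $\Phi=\Phi(M_n)\in[-1,1]$, Fubini's theorem gives
$$\mathbb E_{\mathsf Q_\varepsilon}\Phi-\mathbb E_{\mathsf Q_0}\Phi=\int_0^\varepsilon\mathbb E_{\mathsf Q_\theta}\,\Phi\sum_{t=2}^n[u_{t-1}]\Big(F'(z_t)\frac{\xi_t}\tau-z_t\Big)\,d\theta .\tag{9}$$

We bound the integrand in three parts.

- The martingale $\sum_t[u_{t-1}]z_t$ has $L^2$ norm at most $\lambda\sqrt n$.
- In the remaining sum, replace $[u_{t-1}]$ by $[z_{t-1}]$. These differ by at most ελ + 2/n. By independence of the $\xi_t$, the change has $L^2$ norm at most $C\sqrt n(\varepsilon\lambda+1/n)/\tau$.
- With an extra register holding $[u_{t-1}]$, the algorithm is a recursion on $(z_t,y_t)$ with S + O(λ) ≤ 2S bits. Proposition 1 therefore applies with $v=[\cdot]/\lambda$.

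So the modulus of (9) is at most
$$C\varepsilon\Big(\lambda\sqrt n+\frac{\sqrt n(\varepsilon\lambda+1/n)}{\tau}+\lambda^4\sqrt{\frac{nk}\tau}\Big)=o(1).$$

Now $\|\mathbf h_\varepsilon-\mathbf h_0\|_2\ge\varepsilon/2$. Suppose a recursion achieved radius ε/5 on all admissible systems. The event $\|\hat{\mathbf h}-\mathbf h_0\|_2\le\varepsilon/5$ would have probability at least 2/3 − o(1) under $\mathsf E_0$, and at most 1/3 + o(1) under $\mathsf E_\varepsilon$. This is a contradiction, so R ≥ ε/5.

Finally, for σ > 0, compare the admissible linear systems $y_t=u_t+\theta u_{t-1}+\sigma e_t$ at θ = 0 and $\theta=\sigma/(\lambda\sqrt n)$. Their relative entropy is at most $1/(2\lambda^2)$, so the same test gives $R\ge\sigma/(5\lambda\sqrt n)$. Together with (8), this proves $R\ge\lambda^{-7}\Delta$ for large n. ∎

### E. A Recursion Attaining the Bound

Like the basic RANKTRON, the algorithm moves its estimate in proportion to output differences. It compares only samples that are close along the current estimate, as in difference-based semiparametric estimation [12].

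It uses the times d, 2d, …, whose regressors **x** are independent standard Gaussian vectors. Put $\delta_0=\min\{1,\sigma+\lambda^7/(nk)\}$ and
$$\delta=\frac1{\lfloor1/\delta_0\rfloor},\qquad m=\min\{\lfloor k/\lambda^2\rfloor,1/\delta\},\qquad L=\lfloor m\delta n/\lambda^2\rfloor .$$
Then $\sigma\le\delta_0\le\delta\le2\delta_0$, and $L\ge\lambda^3/4$ for large n. Divide [−1,1] into cells of length δ.

**Algorithm 1**

*Initialize* **p** as the normalized average of $y\mathbf x$ over ⌈λ⌉ samples. *Repeat* the following stage ⌈20λ⌉ times on fresh samples, starting each stage with empty cells, and return **p**.

1. Whenever $\mathbf p^T\mathbf x$ falls in an empty cell, store the cell and the output. Stop when m cells are occupied.
2. Accept the next L samples for which $\mathbf p^T\mathbf x$ falls in an occupied cell. Accumulate the average **g** of $(y-y')\mathbf x^\perp$, where y′ is the output stored for that cell and $\mathbf x^\perp=\mathbf x-(\mathbf p^T\mathbf x)\mathbf p$.
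3. Replace **p** by $(\mathbf p+\mathbf g)/\|\mathbf p+\mathbf g\|_2$.

*Proof of the upper bound in Theorem 1:* First assume exact arithmetic. The Gaussian density exceeds 1/5 on [−1,1], and at most half the cells are occupied. A stage therefore uses at most 5m + 5L/(mδ) samples on average. The expected total is O(n/λ), so the record suffices with probability 1 − o(1).

Write $\mathbf h=\alpha\mathbf p+\boldsymbol\eta$ with $\boldsymbol\eta\perp\mathbf p$. Gaussian integration by parts gives $\mathbb E\,y\mathbf x=(\mathbb Ef')\mathbf h$. Hence, with probability 1 − o(1), the initial vector satisfies
$$\alpha>0,\qquad\|\boldsymbol\eta\|_2\le1/2.\tag{10}$$

Consider a stage starting from (10). Condition on all projections $\mathbf p^T\mathbf x$ and on the samples stored in step 1. The accepted terms are then independent, and integration by parts shows that **g** has mean $\varrho\boldsymbol\eta$ for some ϱ ∈ [1/2, 3/2]. Moreover,
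$$|y-y'|\le\tfrac32\big(\delta+|\boldsymbol\eta^T(\mathbf x^\perp-\mathbf x'^\perp)|\big)+\sigma|e-e'| .$$
Selection depends only on the projections, so $\mathbb E\|\mathbf g-\varrho\boldsymbol\eta\|_2^2\le C(\delta+\|\boldsymbol\eta\|_2)^2/L$. Except with probability $C/\lambda^2$,
$$\|\mathbf g-\varrho\boldsymbol\eta\|_2\le\lambda(\delta+\|\boldsymbol\eta\|_2)/\sqrt L=o(1).$$
On this event $\mathbf h^T(\mathbf p+\mathbf g)>0$. Since |1 − αϱ| ≤ 3/4, the new error satisfies
$$\|\boldsymbol\eta^+\|_2\le\|\mathbf h-\alpha(\mathbf p+\mathbf g)\|_2=\|\boldsymbol\eta-\alpha\mathbf g\|_2\le\tfrac78\|\boldsymbol\eta\|_2+\lambda\delta/\sqrt L .$$
In particular (10) persists. With probability 1 − o(1) all stages succeed, and then
$$\|\mathbf p-\mathbf h\|_2\le n^{-2}+\frac{C\lambda\delta}{\sqrt L}\le n^{-2}+C\lambda^3\sqrt{\frac\delta{nk}}+\frac{C\lambda^2\delta}{\sqrt n}\le C\lambda^{13/2}\Delta .$$

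Now round all stored real numbers, including the delay line, to multiples of $n^{-5}$, and let **p** be the normalization of the stored vector. With probability 1 − o(1), all inputs and outputs are O(λ). Since $\delta\ge n^{-2}$, rounding a regressor changes a cell assignment somewhere in the run with probability O(n⁻²). Otherwise rounding adds $O(\lambda n^{-5})$ to each stage's error, which is negligible against $\Delta\ge n^{-2}$. The state consists of O(m + d) numbers of O(λ) bits, which is at most S bits for large n. ∎

## III. Applications

For λ² ≤ S ≤ n, Theorem 1 has three regimes, each up to logarithmic factors.

| Noise level | Minimax error |
|---|---|
| σ ≤ 1/(nS) | 1/(nS) |
| 1/(nS) ≤ σ ≤ 1/S | √(σ/(nS)) |
| 1/S ≤ σ ≤ 1 | σ/√n |

**Corollary 1 (Memory Needed for Batch Accuracy)** *In the setting of Theorem 1, let $S_*=\min(n,1/\sigma)$. If $S\ge S_*$, then $R(n,S,\sigma)\le C\lambda^{14}R(n,\infty,\sigma)$. If $S\le S_*$, then*
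$$R(n,S,\sigma)\ge c\,\lambda^{-14}\sqrt{S_*/S}\;R(n,\infty,\sigma).$$

*Proof:* If $S\ge S_*$, either k = n or the last term of Δ is the largest. If $S\le S_*$, the first two terms of Δ are at least $\sqrt{S_*/S}$ times their values at $k=S_*$. Since $\sigma\le1/S_*$, those values sum to at least half the batch value of Δ. ∎

Consider now the RANKTRON with m knots on noiseless data, using registers of polylogarithmic length. Up to logarithmic factors, its worst-case identification error is at least 1/(nm), however its update is redesigned.

A second order version adds a matrix with (d+m)² entries. For fixed m its state is still polylogarithmic, so its worst-case error remains at least n⁻¹, against n⁻² for batch identification. Second order information may well improve a particular gradient scheme, but batch accuracy requires memory nearly proportional to the length of the record.

## IV. Conclusions

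For monotone FIR Wiener systems with Gaussian signals and slopes in [1/2, 3/2], matching batch accuracy takes about min(n, 1/σ) bits, even when the filter has only two taps. The cost comes from the unknown nonlinearity, although the algorithm is never asked to estimate it.

The result is minimax. The hard nonlinearities depend on n, S and σ, and have no uniform smoothness beyond the slope bounds. The tradeoff for smoother nonlinearities, and its dependence on a growing order d, remain open.
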